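# Optimal accuracy of Hilbert transform estimators for multivariate Hawkes kernels. Application to symmetric and power-law kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bacry, Dayri and Muzy recover a Hawkes kernel from the covariance with one round of Hilbert transforms, provided the kernel is diagonal in a fixed orthonormal basis and the mean intensities are equal. We study what $d$ rounds can achieve without this hypothesis. Each round may contain any finite number of transforms, and arbitrary Hölder operations are allowed at each frequency. For kernels of $L^1$ norm at most $\rho\le 1/2$, with values in a unital algebra spanned by nonnegative matrices, either one round is exact or the best worst-case error lies between $\frac12(c\rho4^{-d})^{2^d}$ and $3(4\rho/3)^{2^d}$. In the second case, which includes unconstrained bivariate kernels, accuracy $\varepsilon$ takes $(1+o(1))\log_2\log(1/\varepsilon)$ rounds, and Wilson's iteration is asymptotically optimal. For symmetric kernel matrices of size $n\ge2d$, the error is at least of order $\rho^{3^d}$, which is sharp for $d=1$. For analytic, frequency-independent operations, the same exponents limit the accuracy at weak coupling on generic sums of exponentials or power laws.

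## 1 Introduction

Hawkes processes [1] are a standard model for events that trigger further events, from earthquakes to price changes. In dimension $n$, the intensity of the counting process $N_t$ is
$$\lambda_t=\mu+\int_{-\infty}^t\phi_{t-s}\,dN_s, \tag{1}$$
where $\mu$ is a positive vector and the kernel $\phi_t$ is a nonnegative matrix.

Recovering $\phi$ from second order statistics is a spectral factorization problem. Bacry, Dayri and Muzy [2] solve it with a logarithm, a Hilbert transform and an exponential. Their hypothesis **H3** makes this possible by reducing the problem to scalar ones. Bacry and Muzy [3] later proved that the mean and covariance always determine $\phi$, through a Wiener–Hopf system. So **H3** is not needed for identification. The remaining question is how far the Hilbert transform method can go without it.

Explicit matrix factorizations are classical under commutativity assumptions [4]; see [5] for a survey. Shanin and Doubravsky [6] use analytic continuation to decide when certain algebraic matrices have commuting factors. For general spectra there are several algorithms [7, 8, 9]. Among them, Wilson's Newton iteration [8] converges quadratically and uses one matrix Hilbert transform per step. The negative results of Boche and Pohl [10] concern sampling, and already apply to scalar spectra. We know of no earlier lower bound on the error in terms of the number of Hilbert transforms.

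In this paper we prove such bounds. They do not depend on the number of transforms within a round, nor on the Hölder constants of the other operations. Theorem 1 treats models given by a matrix algebra. Unless one round is already exact, the optimal error after $d$ rounds has order exactly $\rho^{2^d}$ as the kernel norm $\rho$ tends to zero. Theorem 2 treats symmetric matrices, for which we need a different construction, based on the curvature of the sphere. Theorem 3 transfers both bounds to the kernel shapes used in [2].

Our main observation is that an estimator acts on well separated time scales through a solvable group, whereas the true kernel accumulates a product of unitary matrices. Using iterated commutators against nested formulas is the idea of Arnold's proof of the Abel–Ruffini theorem (see [11]). Heo et al. [12] relate the depth of sequence models to derived length, and obtain an $O(\epsilon^{2^k})$ upper bound for $k$ layers. We also borrow the balanced commutators of the Solovay–Kitaev algorithm [13]. Separating scales to analyze the Hilbert transform is a classical device [14].

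Section 2 defines the estimators, and Section 3 constructs kernels that they confuse with the zero kernel. Section 4 treats matrix algebras and Section 5 symmetric matrices. Section 6 applies the results to exponential and power-law kernels.

## 2 Multivariate Hawkes processes and Hilbert transform schemes

### 2.1 Notations and definitions

**Notations 1.**

- $\|M\|$ is the operator norm of a matrix, $M^\top$ its transpose and $M^\dagger$ its adjoint. Real parts and nonnegativity are understood entrywise.
- $\widehat f(\omega)=\int e^{-i\omega t}f_t\,dt$ and $\|f\|_1=\int\|f_t\|\,dt$.
- $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ is a circle with its chordal metric. A function is *Hölder* if it belongs to $C^\alpha(\overline{\mathbb R})$ for some $\alpha\in(0,1)$.
- $\mathcal W$ is the Banach algebra of functions $C+\widehat f$, with norm $\|C\|+\|f\|_1$.

The hypotheses of [2] are the following.

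- **H1** The kernel is nonnegative and causal.
- **H2** The spectral radius of $\widehat\phi(0)$ is less than 1.
- **H3** The mean intensities are equal, and one unitary matrix diagonalizes $\widehat\phi$ at all frequencies.

We assume only **H1** and **H2**. The vector $\Lambda$ of mean intensities is fixed and known. Put $\Sigma=\operatorname{diag}(\Lambda)$ and normalize the kernel as $\kappa=\Sigma^{-1/2}\phi\,\Sigma^{1/2}$, so that $\kappa=\phi$ for equal intensities. The Bartlett spectrum is $S=(\mathbb I-\widehat\phi)^{-1}\Sigma(\mathbb I-\widehat\phi)^{-\dagger}$ [1, 2]. Knowing it amounts to knowing
$$W=\Sigma^{1/2}S^{-1}\Sigma^{1/2}=A^\dagger A,\qquad A=\mathbb I-\widehat\kappa. \tag{2}$$
The estimator is given $W$ exactly, so there is neither statistical noise nor aliasing.

A *model* is a linear space $\mathcal A$ of real $n\times n$ matrices that contains $\mathbb I$ and is spanned by nonnegative matrices. Write $\mathcal A_{\mathbb C}=\mathcal A+i\mathcal A$. For $0<\rho<1$, let $\mathcal K(\rho)$ be the set of nonnegative causal kernels $\kappa$ with values in $\mathcal A$ such that $\|\kappa\|_1\le\rho$, $\widehat\kappa$ is Hölder, and $\mu=(\mathbb I-\widehat\phi(0))\Lambda$ is positive. Each defines a stationary Hawkes process of mean intensity $\Lambda$.

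Taking a large multiple of the sum of a nonnegative basis, we fix $J\in\mathcal A$ such that $|M^{ab}|\le\|M\|J^{ab}$ for all $M\in\mathcal A_{\mathbb C}$. Then $\|J\|\ge1$. Set
$$c_0=\frac1{4\|J\|}\Big(\frac{\min_a\Lambda^a}{\sum_a\Lambda^a}\Big)^{1/2}\le\frac14. \tag{3}$$
Since $\Sigma^{-1/2}\mu=(\mathbb I-\widehat\kappa(0))\sqrt\Lambda$, the vector $\mu$ is positive whenever $\|\kappa\|_1<4\|J\|c_0$.

**Notations 2.** Let $f$ be real and continuous on $\overline{\mathbb R}$. Its Hilbert transform $Hf$, when it exists, is the unique real continuous function such that $Hf(\infty)=0$ and $f-iHf$ extends continuously and holomorphically to the lower half-plane. We extend $H$ linearly and entrywise.

We use three standard facts.

- $H$ is bounded on $C^\alpha(\overline{\mathbb R})$ for $0<\alpha<1$ (Privalov's theorem [15]).
- $H$ is bounded on $\mathcal W$, and $P_+=\frac12(1-iH)$ sends $\widehat f$ to the transform of $f_t1_{t\ge0}$.
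- $H$ kills constants and commutes with increasing affine changes of variable. Moreover, since $\iota(x)=-1/x$ preserves the lower half-plane,
$$H(f\circ\iota)=(Hf)\circ\iota-(Hf)(0). \tag{4}$$

### 2.2 Schemes of depth $d$

A *scheme of depth* $d\ge1$ computes
$$y_j=H\big[\omega\mapsto F_j(\omega,W(\omega),y_1(\omega),\dots,y_{j-1}(\omega))\big],\qquad 1\le j\le d, \tag{5}$$
and returns
$$\widehat\kappa^{(e)}(\omega)=F_{d+1}(\omega,W(\omega),y_1(\omega),\dots,y_d(\omega)).$$
Each $y_j$ is a real vector of arbitrary finite dimension. The maps $F_j$ are defined for $\omega\in\overline{\mathbb R}$ and all values of the other arguments. They need only be Hölder on compact sets.

A Lipschitz map on a subset of a Euclidean space extends to a Lipschitz map on the whole space. Thus inverses, logarithms, square roots and Cholesky factors are allowed, as long as their arguments stay in compact sets where they are smooth. In particular, the estimator of [2] has depth one.

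The optimal error at depth $d$ is
$$\mathcal E_d(\rho)=\inf_{\text{schemes}}\ \sup_{\kappa\in\mathcal K(\rho)}\ \sup_\omega\|\widehat\kappa^{(e)}(\omega)-\widehat\kappa(\omega)\|.$$
The $L^1$ error on the kernel dominates this norm, and our upper bounds are proved in $L^1$. Theorems 1 and 2 therefore hold for both losses.

## 3 Schemes on well separated time scales

### 3.1 Profiles

Fix a finite set $P\subset\mathbb R$ and an integer $m$, and let $\delta\to0$. A family $f_\delta$ of functions on $\overline{\mathbb R}$ is *tame* if $\|f_\delta\|_{C^\alpha}=O(\delta^{-b})$ for some $\alpha$ and $b$. It is *negligible* if, in addition, $\|f_\delta\|_\infty=O(\delta^a)$ for some $a>0$.

A *system of profiles* consists of a Hölder function $g$, the outer profile, and Hölder functions $g^{p,k}$, for $p\in P$ and $1\le k\le m$, such that
$$g^{p,1}(\infty)=g(p),\qquad g^{p,k+1}(\infty)=g^{p,k}(0). \tag{6}$$
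Put $x_{p,k}=(\omega-p)/\delta^k$. We say that $f_\delta$ *has these profiles* if it differs by a negligible family from
$$G_\delta(\omega)=g(\omega)+\sum_{p,k}\big[g^{p,k}(x_{p,k})-g^{p,k}(\infty)\big]. \tag{7}$$

**Lemma 1.** *Suppose that $f_\delta$ has profiles $(g,g^{p,k})$.*

*(a) $f_\delta(p)\to g^{p,m}(0)$ for $p\in P$.*

*(b) If $F$ is Hölder on compact sets, then $F(\omega,f_\delta(\omega))$ has profiles $F(\omega,g(\omega))$ and $F(p,g^{p,k}(x))$.*

*(c) $Hf_\delta$ has profiles $Hg$ and $\eta^{p,k}+Hg^{p,k}$, where the constants $\eta^{p,k}$ are determined by (6).*

*Proof.* Cover $\overline{\mathbb R}$ by zones. The outer zone is the set where $|\omega-p|\ge\delta^{1/2}$ for all $p$. For $k<m$, the zone $(p,k)$ is $\delta^{1/2}\le|x_{p,k}|\le\delta^{-1/2}$. The zone $(p,m)$ is $|x_{p,m}|\le\delta^{-1/2}$. Below, $a>0$ may decrease from line to line.

In the outer zone every bracket in (7) is $O(\delta^a)$. In the zone $(p,k)$ we have $g(\omega)=g(p)+O(\delta^a)$, and each bracket $(p,l)$ with $l<k$ equals $g^{p,l}(0)-g^{p,l}(\infty)+O(\delta^a)$. The remaining brackets, except $(p,k)$ itself, are $O(\delta^a)$. The sum telescopes by (6), so
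$$f_\delta=\begin{cases}g(\omega)+O(\delta^a)&\text{in the outer zone},\\ g^{p,k}(x_{p,k})+O(\delta^a)&\text{in the zone }(p,k).\end{cases} \tag{8}$$
This gives (a). Since $G_\delta$ is tame, it also shows that a family has given profiles if and only if it is tame and satisfies (8). These two properties, as well as (6), survive composition with $F$, because $f_\delta$ is uniformly bounded. This proves (b).

The function $HG_\delta$ is exactly the sum (7) for the profiles in (c). It remains to check that $H$ preserves negligibility. Hölder seminorms satisfy $[r]_{\theta\alpha}\le[r]_\alpha^\theta(2\|r\|_\infty)^{1-\theta}$. For small $\theta>0$, a negligible family is therefore $O(\delta^a)$ in $C^{\theta\alpha}$, and Privalov's theorem applies. ∎

### 3.2 Crossing one scale

Fix a scheme of depth $d$ and a frequency $\omega_0$. For a unitary matrix $U$, let
$$W_U(x)=\frac{(U+ix)^\dagger(U+ix)}{1+x^2}=\mathbb I+\frac{ix}{1+x^2}(U^\dagger-U). \tag{9}$$
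Given $\eta=(\eta_1,\dots,\eta_d)$, define successively
$$Y_j=\eta_j+H\big[F_j(\omega_0,W_U,Y_1,\dots,Y_{j-1})\big]. \tag{10}$$
Thus $Y(\infty)=\eta$. We set $T_U\eta=Y(0)$.

The map $T_U$ adds to each $\eta_j$ a function of $\eta_1,\dots,\eta_{j-1}$. All maps of this triangular form constitute a group $\mathcal T$. As usual, the derived series of a group $G$ is $G^{(0)}=G$, $G^{(j+1)}=[G^{(j)},G^{(j)}]$.

**Lemma 2.** *The group $\mathcal T^{(d)}$ is trivial, and $T_{U^{-1}}=T_U^{-1}$.*

*Proof.* Suppose that two elements of $\mathcal T$ fix $\eta_1,\dots,\eta_j$. They translate $\eta_{j+1}$ by functions of these fixed coordinates, so their commutator also fixes $\eta_{j+1}$. The first claim follows by induction.

By (9), $W_{U^{-1}}=W_U\circ\iota$. Let $f_j$ be the function inside the brackets in (10). Equation (4) gives
$$Y_j\circ\iota=\eta_j+(Hf_j)(0)+H(f_j\circ\iota)=Y_j(0)+H(f_j\circ\iota).$$
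Hence $Y\circ\iota$ solves (10) for $U^{-1}$, with $T_U\eta$ in place of $\eta$. Its value at $0$ is $Y(\infty)=\eta$. ∎

### 3.3 Kernels that a scheme confuses with zero

Let $\Gamma$ be the group with one generator $[U]$ for each unitary matrix $U$, subject only to the relations $[U^{-1}]=[U]^{-1}$. A *word* $w=(U_1,\dots,U_m)$ represents the element $[U_1]\cdots[U_m]$ of $\Gamma$. Its *length* is $|w|=\sum_k\|U_k-\mathbb I\|$. Its *partial products* are $V_0=\mathbb I$ and $V_k=U_1\cdots U_k$.

**Proposition 1.** *Let $w$ represent an element of $\Gamma^{(d)}$. Suppose that all $V_k$ lie in $\mathcal A_{\mathbb C}$ and that $|w|\le c_0\rho$. Then, for every scheme of depth $d$ and every real $\omega_0\ne0$,*
$$\sup_{\kappa\in\mathcal K(\rho)}\|\widehat\kappa^{(e)}(\omega_0)-\widehat\kappa(\omega_0)\|\ge\tfrac12\|V_m-\mathbb I\|.$$

*Proof.* Put $C_k=V_{k-1}-V_k$, so that $\|C_k\|=\|U_k-\mathbb I\|$. For $t\ge0$, define
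$$\kappa^\delta_t=2\sum_{k=1}^m\delta^ke^{-\delta^kt}\Big(\|C_k\|J+\Re\big(C_ke^{i\omega_0t}\big)\Big). \tag{11}$$
This kernel is nonnegative, takes values in $\mathcal A$, and satisfies $\|\kappa^\delta\|_1\le4\|J\||w|$. Its transform is rational. By (3), it belongs to $\mathcal K(\rho)$.

Take $P=\{0,\omega_0,-\omega_0\}$. Then
$$A^\delta(\omega)=\mathbb I-\sum_{k=1}^m\left[\frac{2\|C_k\|J}{1+ix_{0,k}}+\frac{C_k}{1+ix_{\omega_0,k}}+\frac{\overline{C_k}}{1+ix_{-\omega_0,k}}\right].$$
This has the form (7), with outer profile $\mathbb I$. Its profile at $(\omega_0,k)$ is
$$V_{k-1}-\frac{C_k}{1+ix}=V_{k-1}\frac{U_k+ix}{1+ix}.$$
The unitary factor $V_{k-1}$ cancels in (2). So $W^\delta$ has outer profile $\mathbb I$, and profile $W_{U_k}$ at $(\omega_0,k)$.

Now apply Lemma 1 through the $d$ rounds. The outer profile of $y^\delta=(y_1,\dots,y_d)$ is the function $y^0$ that the scheme computes for $\kappa=0$. Its profile at $(\omega_0,k)$ solves (10) with $U=U_k$. By (6) and Lemma 1(a),
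$$y^\delta(\omega_0)\longrightarrow T_{U_m}\cdots T_{U_1}\,y^0(\omega_0).$$
By Lemma 2, $[U]\mapsto T_U^{-1}$ defines a homomorphism $\Gamma\to\mathcal T$, which is trivial on $\Gamma^{(d)}$. The limit is therefore $y^0(\omega_0)$. Also $W^\delta(\omega_0)\to\mathbb I$.

Consequently the output at $\omega_0$ for $\kappa^\delta$ converges to the output for the zero kernel. But $\widehat\kappa^\delta(\omega_0)\to\mathbb I-V_m$. The triangle inequality concludes the proof. ∎

**Remark.** The proposition, and hence the lower bounds of Theorems 1 and 2, also hold when weighted averages and smooth lag windows are allowed. Replace $H$ in (5) by $H+K_j$. Here $K_j$ is an integral operator that maps each Hölder space boundedly into some Hölder space, and whose kernel $k$ is bounded with $\sup_\omega\int|k(\omega,\omega')|\,d\omega'<\infty$. By (8), $f_\delta-g$ is bounded, and is $O(\delta^a)$ outside a set of measure $O(\delta^{1/2})$. So $K_j(f_\delta-g)$ is negligible. The outer profiles change, but (10) does not.

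## 4 The optimal error for matrix algebras

### 4.1 The dichotomy

**Theorem 1.** *Let the model $\mathcal A$ be closed under multiplication, and let $d\ge1$.*

*(i) If $\mathcal A\cap\mathcal A^\top$ is commutative, then for each $\rho<1$ some scheme of depth one is exact on $\mathcal K(\rho)$.*

*(ii) Otherwise, for every $\rho<1$,*
$$\mathcal E_d(\rho)\ge\tfrac12\big(c_0\rho\,4^{-d}\big)^{2^d}.$$

*(iii) In either case, for $\rho\le1/2$, Wilson's iteration gives*
$$\mathcal E_d(\rho)\le3(4\rho/3)^{2^d}.$$

*Proof.* Let $\mathcal B=\mathcal A_{\mathbb C}\cap\mathcal A_{\mathbb C}^\dagger$, the complexification of $\mathcal A\cap\mathcal A^\top$. It is a finite-dimensional $C^*$-algebra, hence a direct sum of full matrix algebras.

(i) Here $\mathcal B$ is spanned by orthogonal projections $\Pi_1,\dots,\Pi_q$ with sum $\mathbb I$. Choose a unit vector $e_k$ in the range of each $\Pi_k$. On the set $\mathcal D=\{A\in\mathcal A_{\mathbb C}:\|A-\mathbb I\|\le\rho\}$, define $a_k(A)=e_k^\dagger Ae_k$. Since $|a_k-1|\le\rho$, its principal logarithm is well defined.

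Take $A,A'\in\mathcal D$, and put $\eta=\|A^\dagger A-A'^\dagger A'\|$ and $G=A'A^{-1}$. Both $G$ and $G^{-1}$ are bounded elements of $\mathcal A_{\mathbb C}$. From $G^\dagger G=\mathbb I+O(\eta)$ we get $G=(G^{-1})^\dagger+O(\eta)$. On $\mathcal A_{\mathbb C}$, the distances to $\mathcal A_{\mathbb C}^\dagger$ and to $\mathcal B$ are seminorms with the same null space, so they are equivalent. Therefore
$$G=\sum_kz_k\Pi_k+O(\eta),$$
and we may take $|z_k|=1$ because $G^\dagger G=\mathbb I+O(\eta)$. It follows that $a_k(A')=z_ka_k(A)+O(\eta)$. Hence
$$\log|a_k(A')|-\log|a_k(A)|=O(\eta),\qquad \|A'-A\|=O\big(\eta+\max_k|\arg a_k(A')-\arg a_k(A)|\big).$$
So $\log|a_k|$ is a Lipschitz function of $W$, and $A$ is a Lipschitz function of $W$ and the phases $\arg a_k$.

For $\kappa\in\mathcal K(\rho)$, the function $\log a_k(A(\omega))$ is holomorphic in the lower half-plane and vanishes at infinity. Thus $\arg a_k=-H\log|a_k|$, and one round supplies all the phases.

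(ii) Now $\mathcal B$ contains a copy of the complex $2\times2$ matrices as a $*$-subalgebra. Extending by the identity on the complement of its range embeds $SU(2)$ isometrically in the unitary group of $\mathcal B$. We identify $SU(2)$ with the unit quaternions.

The quaternions $u=\cos\theta+\mathbf i\sin\theta$ and $v=\cos\theta+\mathbf j\sin\theta$ lie at distance $s=2\sin(\theta/2)$ from $1$, and
$$|uvu^{-1}v^{-1}-1|=|uv-vu|=2\sin^2\theta=2s^2(1-s^2/4). \tag{12}$$
For $s\le1/2$, this number lies in $[s^2,s]$.

Start with a single letter at distance $s_0=c_0\rho4^{-d}$ from $1$. Suppose we have a word in $\Gamma^{(j)}$, of length $4^js_0$, whose product is at distance $s_j\le1/2$ from $1$. All unit quaternions at this distance are conjugate. Conjugating the letters therefore gives two such words, with products $u$ and $v$ as above. Their commutator lies in $\Gamma^{(j+1)}$ and has length $4^{j+1}s_0$. By (12), $s_j^2\le s_{j+1}\le s_j$. After $d$ steps we have a word of length $c_0\rho$ with $\|V_m-\mathbb I\|\ge s_0^{2^d}$, and Proposition 1 applies.

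(iii) The quadratic convergence is due to Wilson [8]; we verify the uniform constants. The iteration is
$$A_0=\mathbb I,\qquad A_{j+1}=\big(\mathbb I+P_+[A_j^{-\dagger}WA_j^{-1}-\mathbb I]\big)A_j. \tag{13}$$
Suppose that $A=(\mathbb I-E_j)A_j$, where $E_j$ is the transform of a causal function and $e_j=\|E_j\|_{\mathcal W}\le1/2$. This holds for $E_0=\widehat\kappa$.

The bracket in (13) equals $-E_j-E_j^\dagger+E_j^\dagger E_j$. So $A_{j+1}=(\mathbb I-E_j+Q)A_j$, with $Q=P_+(E_j^\dagger E_j)$. The inverse transform $h$ of $E_j^\dagger E_j$ satisfies $h_{-t}=h_t^\dagger$, whence $\|Q\|_{\mathcal W}\le e_j^2/2$. Thus $E_{j+1}=Q(\mathbb I-E_j+Q)^{-1}$ is again causal, and
$$e_{j+1}\le\frac{e_j^2/2}{1-e_j-e_j^2/2}\le\frac43e_j^2.$$
Both $A_j$ and $A_j^{-1}$ have norm at most 3 in $\mathcal W$. In particular, inversion is used only on a compact set, and $d$ steps form a scheme of depth $d$. Its error is $\|A_d-A\|_{\mathcal W}\le3e_d\le3(4\rho/3)^{2^d}$. ∎

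**Corollary 1.** *In case (ii), fix $\rho\le1/2$ and let $d(\varepsilon)$ be the least depth with $\mathcal E_d(\rho)\le\varepsilon$. As $\varepsilon\to0$,*
$$\log_2\log\tfrac1\varepsilon-\log_2\log\log\tfrac1\varepsilon-O(1)\le d(\varepsilon)\le\log_2\log\tfrac1\varepsilon+O(1).$$

*Proof.* The upper bound follows from (iii). By (ii), $d=d(\varepsilon)$ satisfies $2^d(d\log4+O(1))\ge\log(1/2\varepsilon)$. Insert the upper bound on $d$ in the second factor. ∎

### 4.2 Some particular cases

**Models defined by a symmetry.** Suppose that the process is invariant under a group of permutations of its components. Then $\mathcal A$ is the algebra of matrices commuting with the group, and $\mathcal A=\mathcal A^\top$. It is commutative exactly when one unitary matrix diagonalizes all its elements. Among these models, the diagonalization in **H3** is therefore the exact boundary between (i) and (ii).

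The following models fall under (ii):

- unconstrained kernels in any dimension $n\ge2$;
- the up and down moves of two assets, when the only symmetry reverses all moves;
- the six moves of the exchange rates between three interchangeable currencies.

In the last example $\mathcal A$ is isomorphic to the group algebra of $S_3$. All six components are identically distributed, so this property alone does not suffice for an exact scheme.

**Exact schemes outside H3.** Part (i) covers bisymmetric kernels with unequal intensities, since normalization preserves commutativity. It also covers triangular kernels, for which $\mathcal A\cap\mathcal A^\top$ consists of the diagonal matrices.

## 5 Symmetric kernel matrices

A natural weakening of the bisymmetry used in [2] is $\kappa_t=\kappa_t^\top$. The commutator construction of Section 4 does not apply here, because every group of symmetric matrices is abelian.

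**Theorem 2.** *Let $\mathcal A$ be the space of real symmetric $n\times n$ matrices, and let $1\le d\le n/2$. There are positive constants $c$ and $C$, depending only on $n$, $d$ and $\Lambda$, such that for all $\rho<1$,*
$$c\,\rho^{3^d}\le\mathcal E_d(\rho)\le C\rho^{3\cdot2^{d-1}}.$$
*In particular, $\mathcal E_1(\rho)$ has order exactly $\rho^3$ for every $n\ge2$, and an exact scheme would need more than $n/2$ rounds.*

A *path* is a finite sequence $X_0,\dots,X_m$ of symmetric unitary matrices. Its word is $(X_{k-1}^{-1}X_k)_k$, and its length is that of the word. It has *level* $j$ if the word represents an element of $\Gamma^{(j)}$. A *congruence* $X\mapsto O^\top XO$, with $O$ unitary, replaces each letter $U$ by $O^{-1}UO$. Congruences thus preserve level and length, and so does the padding $X\mapsto X\oplus\mathbb I$. Write $D(t)=\operatorname{diag}(e^{it},e^{-it})$.

**Lemma 3.** *Put $n_0=2$ and $n_j=2j$ for $j\ge1$. For each $j$ and all small $t\ge0$, there is a path of level $j$ in dimension $n_j$, from $\mathbb I$ to $D(t)\oplus\mathbb I$, of length $O(t^{1/3^j})$.*

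*Proof.* For $j=0$, one step suffices. Assume the statement for $j$, call the path $Z(t)$, and work in dimension $N=n_{j+1}$.

The symmetric elements of $SU(2)$ form a unit two-sphere $\mathbb S$. Congruence by $SU(2)$ acts on it as the full rotation group, and $D(t)$ is a great circle with unit speed. We identify $u\in\mathbb S$ with $u\oplus\mathbb I$, and $O\in SU(2)$ with $O\oplus\mathbb I$.

*Step 1: a potential.* All points and paths below depend on a parameter $r\to0$. A path is *short* if it has level $j$ and length $O(r^{1/3^j})$. A point of $\mathbb S$ is *near* if it is within $O(r)$ of $\mathbb I$.

Each short path has a class in the abelian group of germs at $r=0$ of functions with values in $\Gamma^{(j)}/\Gamma^{(j+1)}$. The classes of short loops at $\mathbb I$ form a subgroup. If a short path joins $\mathbb I$ to $X$, let $\Phi(X)$ be its class modulo this subgroup. This does not depend on the path, and any short path from $X$ to $X'$ has class $\Phi(X')-\Phi(X)$.

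If $\Phi(X)=\Phi(X')$, then a short path of level $j+1$ joins $X$ to $X'$. Indeed, one can go from $X$ to $\mathbb I$, follow a loop that cancels the class, and go on to $X'$. Congruent copies of $Z(t)$ show that $\Phi$ is defined at every near point.

*Step 2: second differences.* Let $u_-,u,u_+$ be near points that follow each other on a great circle at spacing $t=O(r)$. We claim that
$$\Phi(u_+)-2\Phi(u)+\Phi(u_-)\quad\text{depends only on }t. \tag{14}$$
Write the three points as $O^\top D(kt)O$, for $k=-1,0,1$. If $j=0$, both steps have the letter $O^{-1}D(t)O$, so the expression vanishes.

Suppose $j\ge1$, so that $N=n_j+2\ge4$. For a fixed $x\in\mathbb Z^N$ with zero sum, put
$$G_x=\operatorname{diag}(e^{itx_1/2},\dots,e^{itx_N/2})\,O,\qquad X(x)=G_x^\top G_x.$$
Let $e_1,\dots,e_N$ be the standard basis. Choose $a\ne b$ and a set $L$ of $N-2$ indices containing both. Place $Z(t)$ on the coordinates in $L$, with $a$ and $b$ first, and apply the congruence by $G_x$. This gives a short path from $X(x)$ to $X(x+e_a-e_b)$. Its word is unchanged if a vector that is constant on $L$ is added to $x$.

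Since $X(0)=u$, the function $\varphi(x)=\Phi(X(x))$ is defined for all such $x$. Varying $L$, we see that
$$\Delta_{ab}\varphi(x)=\varphi(x+e_a-e_b)-\varphi(x)$$
is invariant under the translations $e_c-e_{c'}$ and $(1,\dots,1)-Ne_c$, for $c,c'\notin\{a,b\}$. These generate all zero-sum integer vectors whose coordinates $a$ and $b$ agree. Hence $\Delta_{ab}\varphi(x)=f_{ab}(x_a-x_b)$ for some function $f_{ab}$.

For distinct $a,b,c$, the identity $\Delta_{ac}\Delta_{ab}\varphi=\Delta_{ab}\Delta_{ac}\varphi$ reads
$$f_{ab}(k+1)-f_{ab}(k)=f_{ac}(l+1)-f_{ac}(l),$$
where $k=x_a-x_b$ and $l=x_a-x_c$. These two integers are arbitrary, because $N\ge4$. So both sides equal a constant $\gamma_a$ that does not depend on $b$ or $c$.

The centered second difference of $\varphi$ at $0$ in the direction $e_a-e_b$ is thus $2\gamma_a$. By symmetry it is also $2\gamma_b$, so it is the same for all pairs. For the pair $(1,2)$, it is the expression in (14). For the pair $(3,4)$, we can take $L=\{3,\dots,N\}$, and the words then do not depend on $O$. This proves (14).

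*Step 3: curvature.* Let $\sigma_u$ be the half-turn of $\mathbb S$ about $u$. Let $R$ be any rotation that fixes a near point, and put $\Xi=\Phi-\Phi\circ R$. By (14), for near $u$ and $v$,
$$\Xi(\sigma_uv)=2\Xi(u)-\Xi(v). \tag{15}$$
Take $u_1=\mathbb I$, and take $u_2,u_3$ at spherical distance $r$ from it in orthogonal directions. Put $\tau=\sigma_{u_1}\sigma_{u_2}\sigma_{u_3}$. By (15), $\Xi(\tau v)+\Xi(v)$ does not depend on the near point $v$. Hence $\Xi(\tau^2v)=\Xi(v)$.

To compute $\tau$, regard $\mathbb S$ as the sphere of pure unit quaternions. Then $\tau$ is conjugation by $u_1u_2u_3$, whose real part is $\pm\det(u_1,u_2,u_3)=\pm\sin^2r$. So $\tau^2$ is a rotation through the angle $4\arcsin(\sin^2r)$. One of $u_1,u_2$, say $q$, is at distance at least $r/2$ from both poles of this rotation. For small $r$, the near point $q'=\tau^2q$ is therefore at distance at least $r^3$ from $q$.

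Choose $R$ to fix $q$ and to move $q'$ by the spherical distance $r^3$. Then $\Xi(q')=\Xi(q)=0$, that is, $\Phi(q')=\Phi(Rq')$. Step 1 gives a short path of level $j+1$ from $q'$ to $Rq'$. A congruence takes its endpoints to $\mathbb I$ and $D(r^3)$. With $t=r^3$, its length is $O(t^{1/3^{j+1}})$. ∎

*Proof of Theorem 2.* Pad the path of Lemma 3, with $j=d$, to dimension $n$. The partial products of its word are the symmetric matrices $X_k$. If $t$ is a sufficiently small multiple of $\rho^{3^d}$, its length is at most $c_0\rho$. Proposition 1 then gives $\mathcal E_d(\rho)\ge\sin(t/2)$.

For the upper bound we may assume that $\rho$ is small, since the zero estimator has error at most $\rho$. Write $k=\widehat\kappa$, so that $k^\dagger=\bar k$, and let
$$X=\Re(\mathbb I-W)=k+\bar k-\tfrac12(\bar kk+k\bar k).$$
In $\mathcal W$ we have $X+\frac12X^2=k+\bar k+\frac12(k^2+\bar k^2)+O(\rho^3)$. One round therefore computes
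$$Y=P_+\big(X+\tfrac12X^2\big)=k+\tfrac12k^2+O(\rho^3),$$
and $Y-\frac12Y^2=k+O(\rho^3)$. Start the iteration (13) from $\mathbb I-Y+\frac12Y^2$. By the proof of Theorem 1(iii), each of the other $d-1$ rounds squares the error, up to a constant. ∎

## 6 Application to exponential and power-law kernels

The kernels (11) oscillate and involve very distant time scales. For a natural class of schemes, the same exponents appear on ordinary decreasing kernels, and also in $L^2$ norm.

Call a scheme *analytic* if its maps $F_j$ do not depend on $\omega$ and are real analytic near $(\mathbb I,0,\dots,0)$. The estimator of [2] and Wilson's iteration are analytic. Let $\psi_\gamma(t)$ be either $e^{-\gamma t}$ or $(t+\gamma)^\beta$, with $\beta<-1$ fixed. Let $\mathcal C$ be the cone of finite sums $\sum_lM_l\psi_{\gamma_l}$, with $\gamma_l>0$ and nonnegative $M_l\in\mathcal A$, equipped with the $L^1$ topology. These kernels have bounded variation and a moment of positive order, so their transforms are Hölder.

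**Theorem 3.** *Put $\nu=2^d$ in the setting of Theorem 1(ii), and $\nu=3^d$ in that of Theorem 2. For every analytic scheme of depth $d$ and every real $\omega_0\ne0$, there is a dense open subset of $\mathcal C$ on which the bias $B=\widehat\kappa^{(e)}-\widehat\kappa$ satisfies*
$$\liminf_{\epsilon\downarrow0}\epsilon^{-\nu}\|B(\epsilon\kappa)(\omega_0)\|>0,\qquad\liminf_{\epsilon\downarrow0}\epsilon^{-\nu}\|B(\epsilon\kappa)\|_{L^2}>0.$$
*For unconstrained kernels with $n\ge3$, this also holds at $\omega_0=0$, that is, for the branching matrix $\int\kappa_t\,dt$.*

*Proof.* The scheme is defined through (2) for signed kernels as well, and all $y_j$ vanish when $\kappa=0$. Since $H$ is bounded on the Banach algebra $\mathcal W$, composing power series gives $B=\sum_{k\ge0}B_k$ near zero. Here $B_k$ is a continuous homogeneous polynomial of degree $k$ from $L^1(\mathbb R_+;\mathcal A)$ to $\mathcal W$, and $\|B_k(\kappa)\|_{\mathcal W}\le C^{k+1}\|\kappa\|_1^k$.

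Suppose that $B_k(\cdot)(\omega_0)$ vanished identically for all $k\le\nu$. The error at $\omega_0$ would then be $O(\rho^{\nu+1})$ on $\mathcal K(\rho)$. This contradicts the lower bounds above, which Proposition 1 gives at each nonzero frequency. So $b=B_k(\cdot)(\omega_0)$ is a nonzero polynomial for some $k\le\nu$.

At $\omega_0=0$, apply the covering map $SU(2)\to SO(3)$ to the word of Theorem 1(ii), and pad to dimension $n$. A distance $s\le1/2$ from the identity becomes a distance in $[s,2s]$. The matrices $C_k$ are now real. The proof of Proposition 1 applies, with $P=\{0\}$, to the signed kernels $\sum_kC_k\delta^ke^{-\delta^kt}$, and gives the same contradiction.

The span of $\mathcal C$ is dense in $L^1(\mathbb R_+;\mathcal A)$. For exponentials, this is the uniqueness theorem for Laplace transforms. For power laws, suppose that a bounded function $g$, with Laplace transform $\mathcal Lg$, annihilates every $\psi_\gamma$. Writing $\psi_\gamma$ as a mixture of exponentials gives
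$$\int_0^\infty e^{-\gamma z}z^{-\beta-1}\mathcal Lg(z)\,dz=0\qquad(\gamma>0),$$
and two applications of the same theorem give $g=0$.

Suppose now that $b$ vanishes on a neighborhood of some $\kappa$ in $\mathcal C$. For any $\kappa_1,\dots,\kappa_q\in\mathcal C$, the polynomial $b(\kappa+\sum_l z_l\kappa_l)$ vanishes for small $z_l\ge0$, hence for all real $z_l$. By density $b=0$, a contradiction. So $\{b\ne0\}$ is open and dense in $\mathcal C$.

On this set, the series $\sum_k\epsilon^kB_k(\kappa)$ has a nonzero term of degree at most $\nu$ at $\omega_0$. By continuity in $\omega$, the same holds in $L^2(\omega_0-1,\omega_0+1)$. Both claims follow. ∎

## 7 Conclusion and prospects

For models given by a matrix algebra, the method of Bacry, Dayri and Muzy extends without error exactly when $\mathcal A\cap\mathcal A^\top$ is commutative. For all other such models, the optimal order of accuracy doubles with each round, and Wilson's iteration attains it. For symmetric matrices, one round reaches third order and no more.

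These bounds concern the schemes of Section 2.2. They do not restrict methods that solve a linear system, as in [3], or that apply nonlinear operations in the time domain. Theorems 1 and 2 are worst-case statements over an unbounded range of time scales, and Theorem 3 is a statement at weak coupling.

Three questions remain open. We do not know whether the factor $4^{-d}$ in Theorem 1 can be removed. The lower bound holds for all $\rho<1$, but we have matched it only for $\rho\le1/2$. Finally, for symmetric matrices the optimal exponent is unknown when $d\ge2$, and a depth greater than $n/2$ might allow an exact scheme.

## References

1. A. G. Hawkes, Spectra of some self-exciting and mutually exciting point processes, *Biometrika* 58 (1971).
2. E. Bacry, K. Dayri, J.-F. Muzy, Non-parametric kernel estimation for symmetric Hawkes processes. Application to high frequency financial data, *Eur. Phys. J. B* 85 (2012).
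3. E. Bacry, J.-F. Muzy, First- and second-order statistics characterization of Hawkes processes and non-parametric estimation, *IEEE Trans. Inf. Theory* 62 (2016); arXiv:1401.0903.
4. G. N. Chebotarev, On closed form solution of a Riemann boundary value problem for $n$ pairs of functions, *Uchen. Zap. Kazan. Univ.* 116 (1956).
5. A. Kisil, I. D. Abrahams, G. Mishuris, S. Rogosin, The Wiener–Hopf technique, its generalisations and applications: constructive and approximate methods, arXiv:2107.06088.
6. A. V. Shanin, E. M. Doubravsky, Criteria for commutative factorization of a class of algebraic matrices, arXiv:1211.4424.
7. N. Wiener, P. Masani, The prediction theory of multivariate stochastic processes, II, *Acta Math.* 99 (1958).
8. G. T. Wilson, The factorization of matricial spectral densities, *SIAM J. Appl. Math.* 23 (1972).
9. G. Janashia, E. Lagvilava, L. Ephremidze, A new method of matrix spectral factorization, *IEEE Trans. Inf. Theory* 57 (2011).
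10. H. Boche, V. Pohl, There exists no always convergent algorithm for the calculation of spectral factorization, Wiener filter, and Hilbert transform, *Proc. IEEE ISIT* (2006).
11. A. Khovanskii, *Topological Galois Theory*, Springer (2014).
12. G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, B. L. Sabatini, Why depth matters in parallelizable sequence models: a Lie algebraic view, arXiv:2603.05573.
13. C. M. Dawson, M. A. Nielsen, The Solovay–Kitaev algorithm, *Quantum Inf. Comput.* 6 (2006).
14. J. Bourgain, Some remarks on Banach spaces in which martingale difference sequences are unconditional, *Ark. Mat.* 21 (1983).
15. A. Zygmund, *Trigonometric Series*, Vol. I, Chapter III, Cambridge University Press (1959).
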